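# Latent Semantic Indexing after Random Projection: A Five-Fourths Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papadimitriou, Raghavan, Tamaki and Vempala proposed to speed up rank-$k$ latent semantic indexing (LSI) by first projecting the corpus to $l$ random dimensions, and to compensate by keeping $2k$ singular vectors instead of $k$. We ask how many extra vectors are really needed, and prove that the threshold is $k/4$. Suppose that the projection is Gaussian, that $l/k$ is large, and that $p$ extra vectors are kept, with $p/k$ fixed. If $p>k/4$, the worst-case expected squared error is *exactly* $1+k/(l-k-1)$ times that of direct LSI, the same as if all $l$ vectors were kept. If $0<p\le k/4$, the factor is $1+(1+o(1))\,k^2/(4pl)$. No other oblivious projection of the terms, and no other way of choosing a subspace from the projected corpus, does better. We make no assumption on the spectrum of the corpus.

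## 1 Introduction

Latent semantic indexing [7] represents a corpus by the $k$ leading singular vectors of its term-document matrix $A$. Because these are costly to compute, Papadimitriou, Raghavan, Tamaki and Vempala [15] suggested a *two-step method*: project the documents to $l$ random dimensions, and apply LSI to the resulting small matrix $B$. The projection blurs the leading singular vectors, and so they kept $2k$ of them. The factor 2 is supplied by their proof, and they make no claim that it is the right one.

Random projection has since become a standard tool, and two extreme versions of the method are well understood. At one extreme, *all* $l$ singular vectors of $B$ are kept. Then $l$ of order $k/\epsilon$ brings the squared error within a factor $1+\epsilon$ of that of direct LSI [19, 11], and the worst case is known exactly [9]. But the index now has dimension $l$, far more than $k$. One can reduce it to $k$ by a second computation with $A$ itself [4], at the price that the subspace is no longer determined by the projected corpus. At the other extreme, just $k$ singular vectors of $B$ are kept. Here Cohen, Elder, Musco, Musco and Persu [6] showed that $l=O(k/\epsilon^2)$ suffices.

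The original method lies between these extremes, and the best published $(1+\epsilon)$ guarantee we know for it is the one it inherits from [6]. What do the extra singular vectors buy? Is there a point beyond which they buy nothing?

### Projection and truncation

There is such a point, and it is $5k/4$. Suppose that we keep $k+p$ singular vectors, where $p/k$ is fixed and positive. We show that as $l/k\to\infty$, the worst-case ratio of the expected squared error to that of direct rank-$k$ LSI is

$$1+(1+o(1))\,\frac{k}{l}\,\max\Big\{1,\frac{k}{4p}\Big\}.$$

For $p>k/4$ more is true. Once $l/k$ exceeds a constant, the ratio is *equal* to its value with no truncation at all. In particular, for all small $\epsilon$, the rank-$2k$ method achieves ratio $1+\epsilon$ precisely when $l\ge k/\epsilon+k+1$. These statements are for a Gaussian projection. We also prove the asymptotic one for the orthonormal projection of [15], when the number of terms is much larger than $l$.

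The number $1/4$ comes from a simple balance. Let $T$ be, roughly, the error of direct LSI divided by $l$. In Section 3 we attach to every corpus a number $c_*$ which measures how much of $A$ one extra singular vector recovers. In Section 4 we show that, up to small errors, each of the $k$ leading directions loses at most $\max\{T,\sqrt{Tc_*}\}$ to the projection. Thus a corpus can make its leading directions hard to find only by making the extra vectors valuable. The net loss is at most

$$k\max\{T,\sqrt{Tc_*}\}-pc_*,$$

and the maximum of this over $c_*$ is $T\max\{k,k^2/(4p)\}$. The main work lies in justifying this picture for all spectra at once, and in removing the error terms altogether when $p>k/4$.

In Section 5 we exhibit matrices on which these losses occur. We show that the same losses are forced on every method that sees only an oblivious $l$-dimensional projection of the documents.

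## 2 Background

Let $A$ be an $n\times m$ matrix of rank $d$, with a row for each term and a column for each document. We write $\lambda_1\ge\dots\ge\lambda_d>0$ for its *squared* singular values. If $A_h$ is its best rank-$h$ approximation, then

$$\tau_h:=\|A-A_h\|_F^2=\sum_{a>h}\lambda_a .$$

Let $R$ be an $n\times l$ standard Gaussian matrix, that is, one with independent $N(0,1)$ entries. Let $b_1,b_2,\dots$ be the right singular vectors of $B=R^TA/\sqrt l$, in order. Following [15], the output of the two-step method with rank $r$ is

$$B_r=A\sum_{j=1}^r b_jb_j^T .$$

For $1\le k\le r\le l$ and $l\ge k+2$, our object of study is

$$\rho(k,r,l)=\sup_A\frac{\mathbf E\|A-B_r\|_F^2}{\|A-A_k\|_F^2},$$

where $A$ ranges over matrices of all sizes and of rank greater than $k$. Clearly $\rho$ is nonincreasing in $r$. Its value without truncation is known.

**Theorem 1** *(Halko, Martinsson and Tropp [11] for the upper bound; Epperly and Webber [9] for the lower bound.)* $\ \rho(k,l,l)=1+\dfrac{k}{l-k-1}$.

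Throughout, $p=r-k$ and

$$\mathcal E=\mathbf E\|A-B_r\|_F^2,\qquad T=\frac{\tau_k}{l-k-1}.$$

The upper bound of Theorem 1 thus reads $\mathcal E\le\tau_k+kT=(l-1)T$.

We use three standard facts about an $N\times q$ standard Gaussian matrix $\Gamma$. Here $\|\cdot\|$ is the operator norm.

* **(F1)** For an absolute constant $K$ and every fixed positive semidefinite $D$,
$$\big(\mathbf E\|\Gamma^TD\Gamma-(\operatorname{tr}D)I\|^2\big)^{1/2}\le K\big(\sqrt q\,\|D\|_F+q\|D\|\big).$$
This is Bernstein's inequality with a union bound over a net [21].
* **(F2)** We have $\mathbf E\operatorname{tr}(\Gamma^T\Gamma)^{-1}=q/(N-q-1)$ for $N\ge q+2$. For $N\ge 2q+6$ we have [18]
$$\mathbf E\operatorname{tr}(\Gamma^T\Gamma)^{-2}=\frac{q(N-1)}{(N-q)(N-q-1)(N-q-3)}\le \frac{8q}{N^2}.$$
* **(F3)** As $q/N\to0$, the extreme eigenvalues of $\Gamma^T\Gamma/N$ and their reciprocals tend to 1 in $L^4$. This follows from (F1) and the tail bounds in [11, Section 10].

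### The original guarantee

Theorem 5 of [15] asserts that $\|A-B_{2k}\|_F^2\le\tau_k+2\epsilon\|A\|_F^2$ with high probability, when $R$ has random orthonormal columns and $l=\Omega(\epsilon^{-2}\log n)$. This may seem stronger than our results, since $l$ need not exceed $2k$ when $k$ is large. However, the proof applies the Johnson–Lindenstrauss lemma to vectors that depend on $R$, and the assertion fails in this range.

To see this, let $l=2k$ and $\lambda=n/l-1\ge1$. Let $A$ be the $n\times n$ diagonal matrix whose first $k$ entries are $\sqrt\lambda$ and whose others are 1. Let $w_1,\dots,w_k$ be the squared singular values of the first $k$ rows of $R$; their average has mean $l/n$. Projecting on the column space of $AR$ gives

$$\|B_{2k}\|_F^2=l+(\lambda-1)\sum_{i=1}^k\frac{\lambda w_i}{1+(\lambda-1)w_i}.$$

By concavity the sum has mean at most $k/2$. Hence the excess $\|A-B_{2k}\|_F^2-\tau_k=k\lambda-\|B_{2k}\|_F^2$ has mean at least $n/4-2k$. It never exceeds $n/2$. So for $k=\lfloor n^{1/3}\rfloor$ it is at least $n/8>\|A\|_F^2/12$ with probability at least $1/3-o(1)$.

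## 3 The spectrum of the projected corpus

By rotation invariance, the error depends on $A$ only through $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. In the basis of right singular vectors of $A$, the matrix $A^TR$ becomes

$$X=\Sigma^{1/2}Z,$$

where $Z$ is a $d\times l$ standard Gaussian matrix. If $d\le r$ the error is almost surely zero, so we assume $d>r$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $XX^T/l$; the nonzero ones are almost surely distinct. Let $P$ be the orthogonal projector on the first $r$ eigenvectors. Then

$$\|A-B_r\|_F^2=\sum_{a}\lambda_a(1-P_{aa}). \tag{1}$$

This is also the population reconstruction error of principal component analysis (PCA), with $r$ components fitted to $l$ samples from $N(0,\Sigma)$.

We summarize the part of the spectrum beyond $r$ by three functions of $y>\lambda_{r+1}$:

$$g(y)=\frac1l\sum_{a>r}\frac{\lambda_a}{y-\lambda_a},\qquad \psi(y)=y\,(1+g(y)),\qquad c(y)=\frac{y^2}{\psi(y)}=\frac{y}{1+g(y)} .$$

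The function $c$ is increasing. The function $\psi$ is convex, with its minimum at the unique point $y_*$ satisfying

$$\frac1l\sum_{a>r}\frac{\lambda_a^2}{(y_*-\lambda_a)^2}=1. \tag{2}$$

Put $c_*=c(y_*)$. For $j\le r$ put $y_j=\max\{\lambda_j,y_*\}$, so that $\psi(y_j)=\inf_{y>\lambda_j}\psi(y)$.

Our first lemma says that the projection moves $\lambda_j$ to about $\psi(y_j)$. This formula is familiar from spiked covariance models [2, 16, 1]. We need it uniformly over all spectra, and with $r$ allowed to grow.

**Lemma 1** *For every $\delta>0$ there is a $C$ such that, whenever $l\ge Cr$, for every $\Sigma$ and every $j\le r$,*
$$\Pr\big(|\log(\nu_j/\psi(y_j))|>\delta\big)\le\delta .$$

The proof, which uses classical tools, is in the appendix. The next lemma turns information about eigenvalues into information about $P$. It is a convexity inequality, and requires no gap in the spectrum.

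**Lemma 2** *Let $F=\operatorname{diag}(f_1,\dots,f_d)$ with all $f_a>0$, and let $\tilde\nu_j$ be defined from $\tilde X=F^{1/2}X$ as $\nu_j$ is from $X$. Then*
$$\sum_{j\le r}\log\frac{\tilde\nu_j}{\nu_j}\ \ge\ \sum_aP_{aa}\log f_a .$$

*Proof.* Let the columns of $U$ and $V$ be the first $r$ left and right singular vectors of $X$. By interlacing,

$$\prod_{j\le r}\tilde\nu_j\ge\det(V^TX^TFXV/l)=\det(U^TFU)\prod_{j\le r}\nu_j .$$

Choose an orthonormal basis $u_1,\dots,u_r$ of the range of $P$ in which the compression of $F$ is diagonal. By concavity of the logarithm,

$$\log\det(U^TFU)=\sum_j\log\sum_af_au_j(a)^2\ge\sum_{j}\sum_a u_j(a)^2\log f_a=\sum_aP_{aa}\log f_a.\qquad\square$$

Informally, the $j$th singular vector of $B$ recovers an amount $c(y_j)$ of $\|A\|_F^2$; compare the formula of Ledoit and Péché [12]. The following lemma bounds the resulting loss by the same number $c_*$ that measures the value of an extra vector.

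**Lemma 3** *We have $y_*\le c_*+\sqrt{Tc_*}$, and for all $y\ge y_*$,*
$$y-c(y)\le\max\{T,\sqrt{Tc_*}\}.$$

*Proof.* Adding $g(y_*)$ to both sides of (2) and dividing by $y_*$ gives

$$\frac1l\sum_{a>r}\frac{\lambda_a}{(y_*-\lambda_a)^2}=\frac{1+g(y_*)}{y_*}=\frac1{c_*}.$$

Since $\tau_r/l\le T$, the Cauchy–Schwarz inequality yields $g(y_*)^2\le T/c_*$. Therefore $y_*-c_*=c_*g(y_*)\le\sqrt{Tc_*}$.

Now put $v=1/y$. Then

$$\frac1{y-c(y)}=v+\Big(\frac1l\sum_{a>r}\frac{\lambda_a}{1-\lambda_av}\Big)^{-1}=v+\min_{\sum x_a=1}\ \sum_{a>r}\frac{l\,x_a^2(1-\lambda_av)}{\lambda_a}.$$

This is a minimum of affine functions of $v$, so it is concave on $[0,1/y_*]$ and is smallest at an endpoint. Its value at 0 is $l/\tau_r\ge1/T$, and its value at $1/y_*$ is at least $1/\sqrt{Tc_*}$. $\square$

## 4 An analysis of the two-step method

Lemma 1 has a small relative error. That is too crude for very large $\lambda_a$, and it can never give an exact constant. We therefore need one more lemma, which bounds the loss on the first $h$ coordinates,

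$$L_h=\mathbf E\sum_{a\le h}\lambda_a(1-P_{aa}).$$

Write $X_{>h}$ for $X$ with its first $h$ rows deleted.

**Lemma 4** *Let $1\le h\le r$ and $l\ge2h+6$. Let $N=\|X_{>r}\|^2$, let $Y$ be the squared length of the first column of $X_{>h}$, and put*
$$\Delta=8l\sum_{a>h}\lambda_a^2+4\,\mathbf E(N-Y)_+^2 .$$

*(a) We have $L_h\le \dfrac{h\tau_h}{l-h-1}+\dfrac{8h\Delta}{l^2\lambda_h}$.*

*(b) If $\beta\ge\tau_h$ and $\beta^2\ge2\Delta$, then $L_h\le\dfrac{h\beta}{l-h-1}$.*

The proof is in the appendix. It uses a sign symmetry to split the loss into $h$ one-dimensional problems.

We begin with corpora whose spectrum beyond $r$ is spread thinly over many directions. For these, the bound of Theorem 1 survives truncation even without extra vectors.

**Theorem 2** *There is an absolute constant $\delta_0\in(0,1)$ such that, if $k\le r\le\delta_0l$ and $\lambda_{r+1}\le\delta_0T$, then $\mathcal E\le\tau_k+kT$.*

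*Proof.* Let $h\le r$ be the number of $\lambda_a$ that exceed $T$. Then

$$\tau_h+hT=\sum_a\min\{\lambda_a,T\}\le\tau_k+kT=(l-1)T .$$

By (1), $\mathcal E\le\tau_h+L_h$. So it suffices to show that $L_h\le hT$, and we may assume $h\ge1$. Put $\beta=(l-h-1)T$. The last display shows that $\beta\ge\tau_h$.

We next bound $\Delta$. First,

$$\sum_{a>h}\lambda_a^2\le rT^2+\delta_0T\tau_r\le2\delta_0\,lT^2 .$$

By (F1) with $q=l$ and $D=\operatorname{diag}(\lambda_a)_{a>r}$, we have $\mathbf E(N-\tau_r)^2=O(\delta_0l^2T^2)$. The variable $Y$ has mean $\tau_h\ge\tau_r$ and variance $2\sum_{a>h}\lambda_a^2$. Hence $\Delta=O(\delta_0l^2T^2)$, with an absolute implied constant. For small $\delta_0$ we have $\beta\ge lT/2$, and so $\beta^2\ge 2\Delta$. Lemma 4(b) now gives $L_h\le hT$. $\square$

For a general corpus we obtain the balance described in the introduction.

**Theorem 3** *For every $\eta\in(0,1)$ there is a $C$ such that, whenever $k\le r\le l/C$,*
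$$\mathcal E-\tau_k\le k\max\{T,\sqrt{Tc_*}\}-pc_*+\eta r(T+c_*).$$

*Proof.* Scale $A$ so that $T+c_*=1$. Then $\tau_k\le l$, and $\lambda_{r+1}<y_*\le2$ by Lemma 3. Let $M\ge3$ be a large constant depending on $\eta$, and let $h\le r$ be the number of $\lambda_a$ that exceed $M$. We treat the first $h$ coordinates and the others separately.

For the first $h$ coordinates we claim that

$$L_h\le h(T+\eta). \tag{3}$$

Assume $h\ge 1$. If $C\ge M^2$, then $\sum_{a>h}\lambda_a^2\le rM^2+2l\le3l$. Also $\mathbf EN^2=O(l^2)$ by (F1). So $\Delta\le K'l^2$ for an absolute constant $K'$. Since $\tau_h\le\tau_k+kM$, Lemma 4(a) gives

$$\frac{L_h}{h}\le\frac{(l-k-1)T+kM}{l-r-1}+\frac{8K'}{M}.$$

Choosing first $M$ and then $C$ large proves (3).

For the other coordinates we claim that

$$\mathbf E\sum_{a>h}\lambda_aP_{aa}\ge\sum_{h<j\le r}\big(c(y_j)-\eta\big). \tag{4}$$

Let $\theta=\eta/(2M^2)$. Put $f_a=1$ for $a\le h$ and $f_a=1/(1+\theta\lambda_a)$ for $a>h$. The numbers $\tilde\lambda_a=f_a\lambda_a$ are still nonincreasing, and $\tilde X$ is the Gaussian matrix belonging to this spectrum. Let $\tilde\psi$ be the corresponding function. By Lemma 2,

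$$\theta\sum_{a>h}\lambda_aP_{aa}\ge\sum_{a>h}P_{aa}\log(1+\theta\lambda_a)\ge\sum_{j\le r}\log\frac{\nu_j}{\tilde\nu_j}. \tag{5}$$

Every term on the right is nonnegative, because $\tilde X^T\tilde X\preceq X^TX$.

Fix $j$ with $h<j\le r$, so that $y_j\le M$, and put $\tilde y=y_j/(1+\theta y_j)$. Observe that

$$\psi(y)-y=\frac1l\sum_{a>r}\Big(\frac1{\lambda_a}-\frac1y\Big)^{-1}.$$

Our substitution adds $\theta$ both to $1/\lambda_a$ and to $1/y_j$, and so leaves this sum unchanged. Consequently

$$\tilde\psi(\tilde y)=\psi(y_j)-(y_j-\tilde y)=(1-x_j)\,\psi(y_j),\qquad\text{where } x_j=\frac{\theta c(y_j)}{1+\theta y_j}\in(0,1).$$

Since $\tilde y\ge\tilde\lambda_j$, we have $\inf_{y>\tilde\lambda_j}\tilde\psi(y)\le\tilde\psi(\tilde y)$. Apply Lemma 1 to both spectra with $\delta=\eta\theta/8$. For large $C$ we get $\log(\nu_j/\tilde\nu_j)\ge x_j-2\delta$ with probability at least $1-2\delta$. As this logarithm is never negative,

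$$\mathbf E\log\frac{\nu_j}{\tilde\nu_j}\ge x_j-4\delta\ge\theta\big(c(y_j)-\theta M^2\big)-4\delta=\theta\big(c(y_j)-\eta\big).$$

With (5), this proves (4).

By (3) and (4), $\mathbf E\sum_a\lambda_aP_{aa}+\eta r$ is at least a sum of $r$ terms. The $j$th term is $\lambda_j-T$ if $j\le h$, and $c(y_j)$ otherwise. By Lemma 3, the $j$th term is at least $\lambda_j-\max\{T,\sqrt{Tc_*}\}$, and we use this for $j\le k$. Every term is also at least $c_*$, since $M-T\ge1\ge c_*$ and $c$ is increasing, and we use this for $j>k$. The theorem follows from (1). $\square$

We can now give our main result.

**Theorem 4** *In both parts let $k+p\le l$.*

*(a) For every $\alpha>1/4$ there is a $C$ such that, for all $k\ge1$, $p\ge\alpha k$ and $l\ge Ck$,*
$$\rho(k,k+p,l)=1+\frac{k}{l-k-1}.$$

*(b) For all $\alpha,\eta>0$ there is a $C$ such that, for all $k\ge1$, $p\ge\alpha k$ and $l\ge Ck$,*
$$\left|\frac lk\big(\rho(k,k+p,l)-1\big)-\max\Big\{1,\frac k{4p}\Big\}\right|\le\eta .$$

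*Proof.* The lower bounds are contained in Theorem 5 below. For the upper bounds, monotonicity in $r$ lets us assume $\alpha\le1$ and $p\le k$, so that $r\le2k$. Apply Theorem 3 with a small parameter $\eta'<\alpha/2$, and put $p'=p-2\eta'k>0$. Then

$$\mathcal E-\tau_k\le k\max\{T,\sqrt{Tc_*}\}-p'c_*+2\eta'kT. \tag{6}$$

Since $k\sqrt{Tc_*}-p'c_*\le k^2T/(4p')$, we obtain

$$\frac{\mathcal E}{\tau_k}-1\le\frac{k}{l-k-1}\Big(\max\Big\{1,\frac k{4p'}\Big\}+2\eta'\Big).$$

Taking $\eta'$ small and $C$ large gives the upper bound in (b).

For (a) there are two cases. If $c_*\le\delta_0^2T/4$, then Lemma 3 gives $\lambda_{r+1}<y_*\le\delta_0T$, and Theorem 2 applies. Suppose instead that $c_*>\delta_0^2T/4$. Using $\max\{T,\sqrt{Tc_*}\}\le T+c_*/4$ in (6), we find

$$\mathcal E-\tau_k\le kT-kc_*\Big(\alpha-\frac14-2\eta'-\frac{8\eta'}{\delta_0^2}\Big).$$

The quantity in parentheses is positive if $\eta'$ is small enough in terms of $\alpha$. In both cases $\mathcal E\le\tau_k+kT$. $\square$

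How large a projection does one need for ratio $1+\epsilon$? To leading order as $\epsilon\to0$, the theorem gives the following answers.

| vectors kept | $1.05k$ | $1.1k$ | $1.2k$ | $1.25k$ | $2k$ | all |
|---|---|---|---|---|---|---|
| dimension $l$ | $5k/\epsilon$ | $2.5k/\epsilon$ | $1.25k/\epsilon$ | $k/\epsilon$ | $k/\epsilon$ | $k/\epsilon$ |

Thus a small proportion of extra vectors replaces the $k/\epsilon^2$ of [6] by a multiple of $k/\epsilon$. With a quarter more vectors the constant is already the best possible.

By (1), Theorem 4 is also a sharp oracle inequality for Gaussian PCA. The closest results in that language are those of Reiß and Wahl [17] and of Milbradt and Wahl [14], which cover sub-Gaussian data. They include rates of order $1/l$ that depend on spectral gaps, gap-free rates of order $l^{-1/2}$, and oracle inequalities with an unspecified leading constant. Dinh, Le and Ho [8] find the asymptotic excess risk for a separated leading block of bounded size. Haas, Meier, Nakatsukasa and Park [10] study the benefit of an enlarged subspace, bounding angles in terms of a correspondingly wider gap. Theorem 4 differs in determining the worst case over all spectra, with its constant.

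### Orthonormal projections

The matrix $R$ in [15] has orthonormal columns, and is analyzed there for $l<\sqrt n$. The asymptotic law holds for this choice as well, in a wider range.

**Proposition 1** *Theorem 4(b) remains true if $R$ is a uniformly random column-orthonormal matrix and the supremum defining $\rho$ is taken over matrices with $n\ge Cl$ rows.*

The proof is in the appendix. We have not proved the exact statement (a) for this choice of $R$.

## 5 Limits of LSI by random projection

Could a cleverer projection, or a cleverer use of the projected corpus, manage with fewer vectors? Define a *scheme* to be any procedure of the following kind. Given $n$ and $m$, it draws an $n\times l$ matrix $R$ from a distribution that does not depend on $A$. From $R$, $R^TA$ and further random bits, it computes an orthogonal projector $\Pi$ on $\mathbb R^m$ of rank at most $r$. Its *ratio* is the supremum of $\mathbf E\|A-A\Pi\|_F^2/\|A-A_k\|_F^2$ over all $A$ of rank greater than $k$. The two-step method is a scheme with ratio $\rho(k,r,l)$.

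**Lemma 5** *Suppose that the $\lambda_a$ take exactly two values, and let $\mathcal E$ be the error of the Gaussian two-step method on this spectrum. Then every scheme has ratio at least $\mathcal E/\tau_k$.*

The proof is the usual Bayesian argument for PCA under a rotation-invariant prior (compare [3, Section 7.6]). We include it in the appendix.

**Theorem 5** *(a) Every scheme has ratio at least $1+k/(l-k-1)$.*

*(b) For all $\alpha,\eta>0$ there is a $C$ such that, if $\alpha k\le p\le k/4$ and $l\ge Ck$, every scheme has ratio at least*
$$1+\Big(\frac k{4p}-\eta\Big)\frac kl .$$

*Proof.* (a) We use the hard spectrum of [22, 9]: $k$ values equal to $\lambda$ and $t$ values equal to $1/t$, so that $\tau_k=1$. The error is at least its value for $r=l$, where $P=X(X^TX)^{-1}X^T$. Let $\Omega$ consist of the first $k$ rows of $Z$. As $t\to\infty$ we have $X^TX\to\lambda\Omega^T\Omega+I$. Hence the leading $k\times k$ block of $I-P$ tends to $(I+\lambda\Omega\Omega^T)^{-1}$, while $\sum_{a>k}\lambda_aP_{aa}\le l/t\to0$. By bounded convergence,

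$$\liminf_{t\to\infty}\mathcal E\ge1+\mathbf E\operatorname{tr}(\lambda^{-1}I+\Omega\Omega^T)^{-1}.$$

Now let $\lambda\to\infty$, and use monotone convergence, (F2) and Lemma 5.

(b) Here we place the $k$ leading directions exactly at the phase transition of Baik, Ben Arous and Péché [2, 16]. They are then as strong as they can be while remaining hidden after the projection. Let $t=\lceil4p^2l/k^2\rceil$ and $\gamma=\sqrt{t/l}$, so that $\gamma\ge2p/k\ge 2\alpha$. Take

$$\lambda_1=\dots=\lambda_k=1+\gamma,\qquad\lambda_{k+1}=\dots=\lambda_{r+t}=1 .$$

Then $\psi(y)=y+\gamma^2y/(y-1)$ and $y_*=1+\gamma$. For $x\ge0$,

$$\psi(y_*+x)=(1+\gamma)^2+\frac{x^2}{\gamma+x}.$$

Apply Lemma 2 with $f_a=1+\theta$ for $a\le k$ and $f_a=1$ otherwise. This does not change $\psi$, and $\psi((1+\theta)y_*)\le(1+\theta^2/\gamma)\psi(y_*)$. By Lemma 1, for large $C$, with probability at least $1-2\delta$,

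$$\log(1+\theta)\sum_{a\le k}P_{aa}\le r\log\frac{\tilde\nu_1}{\nu_r}\le r\Big(\frac{\theta^2}{2\alpha}+2\delta\Big).$$

Always $\sum_{a\le k}P_{aa}\le k$. Given $\eta'\in(0,1/2)$, we may therefore choose $\theta$, then $\delta$, then $C$, so that $\mathbf E\sum_{a\le k}P_{aa}\le\eta'k$.

Since $\operatorname{tr}P=r$, the error (1) equals $t+\gamma(k-\sum_{a\le k}P_{aa})$. Also $\tau_k=t+p$, which is at most $(1+\eta')4p^2l/k^2$ for large $C$. Hence

$$\frac{\mathcal E-\tau_k}{\tau_k}\ge\frac{\gamma k(1-\eta')-p}{t+p}\ge\frac{1-2\eta'}{1+\eta'}\cdot\frac{k^2}{4pl}.$$

Take $\eta'$ small and apply Lemma 5. $\square$

The worst corpus thus changes its character at $5k/4$. Above the threshold it has $k$ overwhelming directions and a very diffuse remainder. Below the threshold it has $k$ directions that are only moderately stronger than about $4p^2l/k^2$ competitors.

## 6 Conclusion and further work

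The doubling of the rank in [15] is more effective than the original analysis suggested. For a Gaussian projection with $l/k$ large, it makes truncation entirely free in the worst case. Any factor above $5/4$ does the same, and no factor below $5/4$ does.

Several technical questions remain. Our constant $C$ comes from a compactness argument, and we have no numerical value for it. Is $\rho(k,2k,l)=1+k/(l-k-1)$ for every $l>2k$? At $p=k/4$ we know that truncation is free to first order, but not whether it is exactly free. We also do not determine the constant when $p/k\to0$.

Our upper bounds rely on rotation invariance, and it would be useful to have them for the sparse projections used in practice. Our lower bounds concern projections of the terms alone. Methods that also sketch $A$ from the other side [5] fall outside them, and may trade rank against sketch size differently.

## References

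[1] Z. Bai and J. Yao. On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106 (2012), 167–177.

[2] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33 (2005), 1643–1697.

[3] J. Barbier, F. Camilli, M. Mondelli and M. Sáenz. Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237, 2022.

[4] C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.* 43 (2014), 687–717.

[5] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *Proc. STOC*, 2009.

[6] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *Proc. STOC*, 2015. arXiv:1410.6801.

[7] S. Deerwester, S. T. Dumais, G. W. Furnas, T. K. Landauer and R. Harshman. Indexing by latent semantic analysis. *J. Amer. Soc. Inform. Sci.* 41 (1990), 391–407.

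[8] T. H. Dinh, C. T. Le and M. T. Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989, 2026.

[9] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[10] I.-B. Haas, M. Meier, Y. Nakatsukasa and T. Park. SuperPCA: subspace analysis and an efficient algorithm for high-dimensional PCA. arXiv:2609.26406, 2026.

[11] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53 (2011), 217–288.

[12] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151 (2011), 233–264.

[13] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sbornik* 1 (1967), 457–483.

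[14] C. Milbradt and M. Wahl. High-probability bounds for the reconstruction error of PCA. arXiv:1909.10787, 2019.

[15] C. H. Papadimitriou, P. Raghavan, H. Tamaki and S. Vempala. Latent semantic indexing: a probabilistic analysis. *J. Comput. System Sci.* 61 (2000), 217–235. We refer to the manuscript of December 30, 1998.

[16] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17 (2007), 1617–1642.

[17] M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48 (2020), 1098–1123.

[18] D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15 (1988), 97–109.

[19] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *Proc. FOCS*, 2006.

[20] J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54 (1995), 295–309.

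[21] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[22] R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: sharp performance bounds. *Algorithmica* 72 (2015), 264–281.

## 7 Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Write $\Psi=\psi(y_j)$. Consider any sequence of instances with $r/l\to0$. It suffices to show that $\nu_j/\Psi\to1$ in probability along a subsequence. Scale each instance so that $\lambda_j+\tau_r/l=1$. Since $\psi(y)\ge y+\tau_r/l$, we have $1\le\Psi\le\psi(2)\le4$.

*Upper bound.* We use Gordon's method of Gaussian comparison. The Sudakov–Fernique inequality [21] states that if one centered Gaussian process has increments of no larger variance than another, then its expected supremum is no larger.

Let $X'$ and $Z'$ consist of the rows $a\ge j$ of $X$ and $Z$. By interlacing, $l\nu_j\le\|X'\|^2$. Now $\|X'\|=\sup u^TZ'v$, over $|v|=1$ and $\sum_{a\ge j}u_a^2/\lambda_a=1$. Compare this process with $|u|\,\xi\cdot v+\zeta\cdot u$, where $\xi$ and $\zeta$ are independent standard Gaussian vectors. Between $(u,v)$ and $(u',v')$, the increment variance of the second process exceeds that of the first by

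$$|u-u'|^2-2(v\cdot v')\big(|u||u'|-u\cdot u'\big)\ge(|u|-|u'|)^2\ge0 .$$

For $y>\lambda_j$ we have $|u|^2+\sum_a u_a^2(y-\lambda_a)/\lambda_a=y$. So by Cauchy–Schwarz,

$$|u|\,\xi\cdot v+\zeta\cdot u\le\sqrt y\,\Big(|\xi|^2+\sum_{a\ge j}\frac{\lambda_a\zeta_a^2}{y-\lambda_a}\Big)^{1/2}.$$

Take $y=(1+\varepsilon)y_j$ with $\varepsilon>0$ fixed. Each index $j\le a\le r$ has $\lambda_a/(y-\lambda_a)\le1/\varepsilon$. Since $g$ is decreasing and $y_j\le\Psi$,

$$\frac{(\mathbf E\|X'\|)^2}{l}\le\psi(y)+\frac{ry}{\varepsilon l}\le(1+\varepsilon)\Big(1+\frac r{\varepsilon l}\Big)\Psi .$$

The norm $\|X'\|$ is a 1-Lipschitz function of $Z'$, so its variance is at most 1. As $\varepsilon$ is arbitrary, $\nu_j\le\Psi+o(1)$ in probability.

*Lower bound.* We derive the Marchenko–Pastur equation [13] with no restriction on $d$, and then read it on the real axis as in [20]. Let $z_a$ be the rows of $Z$, and let $\Omega$ consist of the first $j$ rows. Then

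$$X^TX/l\succeq H+\frac{\lambda_j}l\Omega^T\Omega,\qquad\text{where } H=\frac1l\sum_{a>r}\lambda_az_az_a^T .$$

Pass to a subsequence along which the following limits exist:

* $\lambda_j\to\lambda$.
* The measure with mass $\lambda_a/l$ at $\lambda_a$, for each $a>r$, tends weakly to a measure $\vartheta$ on $[0,\lambda]$. (These measures have total mass at most 1.)
* The expected empirical spectral distribution of $H$ tends weakly to a probability measure $\pi$. (These distributions have mean at most 1.)

Put $\psi_\infty(y)=y+\int y(y-t)^{-1}d\vartheta(t)$ and $\Psi_\infty=\inf_{y>\lambda}\psi_\infty(y)$. Since $\psi(y)\to\psi_\infty(y)$ for each $y>\lambda$, we have $\limsup\Psi\le\Psi_\infty$.

Fix a complex $w$ with $\operatorname{Im}w=\kappa>0$. Let $Q=(w-H)^{-1}$ and $\phi(w)=\int(w-x)^{-1}d\pi(x)$. The gradient of $\operatorname{tr}Q/l$ with respect to $z_a$ is $2\lambda_aQ^2z_a/l^2$. So the Gaussian Poincaré inequality bounds the variance of $\operatorname{tr}Q/l$ by $4/(l^2\kappa^4)$. Hence $\operatorname{tr}Q/l\to\phi(w)$ in $L^2$, and the empirical spectral distribution of $H$ tends to $\pi$ in probability.

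Let $Q_a$ be the resolvent with the $a$th term of $H$ omitted, and let $q_a=z_a^TQ_az_a/l$. The Sherman–Morrison formula gives

$$w\,\frac{\operatorname{tr}Q}{l}-1=\frac{\operatorname{tr}QH}{l}=\frac1l\sum_{a>r}\frac{\lambda_aq_a}{1-\lambda_aq_a}. \tag{7}$$

Given $Q_a$, the variable $q_a$ has mean $\operatorname{tr}Q_a/l$ and variance at most $2/(l\kappa^2)$. Also $|\operatorname{tr}Q-\operatorname{tr}Q_a|\le1/\kappa$. Thus $q_a\to\phi(w)$ in $L^2$, uniformly in $a$. The factor $(1-\lambda_aq_a)^{-1}=1+\lambda_az_a^TQz_a/l$ is bounded in $L^2$. The factor $(1-t\phi(w))^{-1}$ is bounded for $t\in[0,1]$, because $\phi(w)$ is not real. We may therefore replace $q_a$ by $\phi(w)$ in (7) and pass to the limit, obtaining

$$w=\psi_\infty(1/\phi(w)). \tag{8}$$

Let $e$ be the supremum of the support of $\pi$, and fix a real $x<\Psi_\infty$ with $x\ne e$. We show that $\nu_j>x$ with probability tending to 1, which completes the proof. If $x<e$, a positive fraction of the eigenvalues of $H$ exceed $x$, and this is enough since $j=o(l)$.

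If $x>e$, choose $x'\in(x,\Psi_\infty)$. If we had $1/\phi(x')>\lambda$, then letting $w\to x'$ in (8) would give $x'\ge\Psi_\infty$. So $\lambda\phi(x')\ge1$. As $\phi$ is strictly decreasing on $(e,\infty)$, it follows that $\lambda\phi(x)>1$.

Let $\bar H\preceq H$ be obtained by lowering to $e$ all eigenvalues of $H$ that exceed $e$. Then $\operatorname{tr}(x-\bar H)^{-1}/l\to\phi(x)$ in probability. By (F1), conditionally on $H$,

$$\Big\|\frac{\lambda_j}l\,\Omega(x-\bar H)^{-1}\Omega^T-\lambda\phi(x)I\Big\|\to0\quad\text{in probability}.$$

So with probability tending to 1, the matrix $(x-\bar H)^{-1/2}(\lambda_j\Omega^T\Omega/l)(x-\bar H)^{-1/2}$ has $j$ eigenvalues above 1. By Sylvester's law of inertia, $\bar H+\lambda_j\Omega^T\Omega/l$ then has $j$ eigenvalues above $x$, and hence $\nu_j>x$. $\blacksquare$

*Proof of Lemma 4.* Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_h)$, let $\Omega$ consist of the first $h$ rows of $Z$, and let $W=\Omega\Omega^T$. Condition on $\Omega$, and take a singular value decomposition

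$$\Lambda^{1/2}\Omega=O_1\big[\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_h})\ \ 0\big]O_2^T .$$

Rotating the rows and columns of $X$ accordingly, we obtain

$$X^\circ=\begin{bmatrix}O_1^T&0\\0&I\end{bmatrix}XO_2=\begin{bmatrix}\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_h})&0\\ x_1\ \cdots\ x_h& x_{h+1}\ \cdots\ x_l\end{bmatrix}.$$

Given $\Omega$, the lower block has the same distribution as $X_{>h}$. Let $P^\circ$ project on the first $r$ left singular vectors of $X^\circ$. The loss is

$$\sum_{a\le h}\lambda_a(1-P_{aa})=\sum_{a,b\le h}(O_1^T\Lambda O_1)_{ab}\,(I-P^\circ)_{ab}. \tag{9}$$

Changing the signs of row $a$ and column $a$ of $X^\circ$, for some $a\le h$, only replaces $x_a$ by $-x_a$. This preserves the conditional distribution and changes the sign of $P^\circ_{ab}$ for $b\ne a$. So the off-diagonal terms of (9) have conditional mean zero, and

$$L_h=\mathbf E\sum_{a\le h}w_a\,\mathbf E\big[s_a(1-P^\circ_{aa})\mid\Omega\big],\qquad\text{where } w_a=\frac{(O_1^T\Lambda O_1)_{aa}}{s_a}>0. \tag{10}$$

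Since $O_1\operatorname{diag}(s_a)O_1^T=\Lambda^{1/2}W\Lambda^{1/2}$, the weights satisfy

$$\sum_aw_a=\operatorname{tr}W^{-1},\qquad\sum_a\frac{w_a}{s_a}=\operatorname{tr}(W^{-1}\Lambda^{-1}W^{-1})\le\frac{\operatorname{tr}W^{-2}}{\lambda_h}. \tag{11}$$

Fix $a\le h$, and write $s=s_a$ and $Y_a=|x_a|^2$. We claim the deterministic inequality

$$s(1-P^\circ_{aa})\le\frac{sY_a}{s+Y_a}+\frac1s\Big(8\sum_{i\ne a}(x_a\cdot x_i)^2+4(N-Y_a)_+^2\Big). \tag{12}$$

If $N-Y_a>s/2$, the last term alone exceeds $s$. Suppose then that $N\le Y_a+s/2$.

Let $S=X^\circ X^{\circ T}$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$ and orthonormal eigenvectors $u_i$. Put $q=s+Y_a$. For $i>r$, interlacing gives $\mu_i\le N$, and so $q-\mu_i\ge s/2$. Regard $x_a$ as a vector in $\mathbb R^d$ whose first $h$ entries are zero. With $e_a$ the $a$th coordinate vector we have $Se_a=se_a+\sqrt s\,x_a$, and therefore

$$v:=(q-S)e_a=Y_ae_a-\sqrt s\,x_a .$$

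This vector is orthogonal to the $a$th column of $X^\circ$. Consequently

$$|v|^2=qY_a,\qquad v^TSv=s\sum_{i\ne a}(x_a\cdot x_i)^2 .$$

For $i>r$,

$$\frac1{(q-\mu_i)^2}=\frac1{q^2}+\frac{\mu_i(2q-\mu_i)}{q^2(q-\mu_i)^2}\le\frac1{q^2}+\frac{8\mu_i}{s^3}.$$

Hence

$$1-P^\circ_{aa}=\sum_{i>r}\frac{(v\cdot u_i)^2}{(q-\mu_i)^2}\le\frac{|v|^2}{q^2}+\frac{8\,v^TSv}{s^3},$$

and multiplying by $s$ proves (12).

Now take conditional expectations in (12). The pair $(N,Y_a)$ is distributed as $(N,Y)$. We have $\mathbf EY_a=\tau_h$, and $\mathbf E(x_a\cdot x_i)^2=\sum_{b>h}\lambda_b^2$ for $i\neq a$. The first term of (12) is concave in $Y_a$. So

$$\mathbf E\big[s(1-P^\circ_{aa})\mid\Omega\big]\le\frac{s\tau_h}{s+\tau_h}+\frac\Delta s. \tag{13}$$

The right side is at most $\tau_h+\Delta/s$. With (10), (11) and (F2), this proves (a).

For (b) it suffices, by the same three facts, to bound the left side of (13) by $\beta$. This is trivial if $s\le\beta$. If $s>\beta$, the right side of (13) is at most

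$$\beta-\frac{\beta^2}{s+\beta}+\frac\Delta s\le\beta-\frac{\beta^2}{2s}+\frac\Delta s\le\beta.\qquad\blacksquare$$

*Proof of Proposition 1.* The lower bound follows from Theorem 5, since the matrices in the proof of Lemma 5 have arbitrarily many rows. For the upper bound it suffices to establish Theorem 3 for the orthonormal projection. Below, $o(1)$ refers to $C\to\infty$.

Extend $Z$ to an $n\times l$ standard Gaussian matrix $\bar Z$, and let $G=\bar Z^T\bar Z/n$. Then $\hat Z=\bar ZG^{-1/2}$ is $\sqrt n$ times a uniformly random column-orthonormal matrix. So the role of $X$ is now played by $XG^{-1/2}$. By (F3), Lemma 1 holds for this matrix too. Lemmas 2 and 3 do not involve the distribution. Only inequality (3) needs a new proof.

We keep the normalization of Theorem 3, and repeat the construction in the proof of Lemma 4 with the first $h$ rows $\hat\Omega$ of $\hat Z$. Put $\omega=l\|(\hat\Omega\hat\Omega^T)^{-1}\|$. Then $\omega\le l\,\|G\|\,\|W^{-1}\|$, so $\mathbf E\omega^2\le1+o(1)$ by (F3). In place of the sign symmetry we use

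$$O_1^T\Lambda O_1\preceq\frac\omega l\operatorname{diag}(s_a),\qquad s_a\ge\frac{lM}{\omega}.$$

Together with (9) and (12), these give

$$\sum_{a\le h}\lambda_a(1-P_{aa})\le\frac\omega l\sum_{a\le h}Y_a+\frac{\omega^2}{l^2M}\sum_{a\le h}\Big(8\sum_{i}(x_a\cdot x_i)^2+4N^2\Big). \tag{14}$$

Given $\hat\Omega$, the last $n-h$ rows of $\hat ZO_2$ are distributed as $\sqrt n\,UJ$. Here $U$ is a uniformly random $(n-h)\times l$ column-orthonormal matrix, and $J$ is a fixed matrix with $\|J\|\le1$. So the lower block of $X^\circ$ is $VJ$, where $V$ consists of the first $d-h$ rows of $\sqrt n\,U$ multiplied by $\sqrt{\lambda_{h+1}},\dots,\sqrt{\lambda_d}$. By rotation invariance, conditionally on $\hat\Omega$,

$$\mathbf EY_a\le\frac{n\tau_h}{n-h},\qquad\mathbf E\sum_i(x_a\cdot x_i)^2\le\frac{\mathbf E\|V^TV\|_F^2}{l},\qquad\mathbf EN^2\le\mathbf E\|V'\|^4,$$

where $V'$ consists of the rows of $V$ belonging to the $\lambda_a$ with $a>r$.

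Both $\|V^TV\|_F^2$ and $\|V'\|^4$ are convex functions of $U$, homogeneous of degree four. A standard Gaussian matrix with orthonormal polar factor $U$ has conditional mean $\kappa U$ given $U$, where $\kappa\ge\sqrt n/2$ for large $C$ by (F3). By Jensen's inequality, the last two bounds above are at most 16 times their Gaussian counterparts. These are $\tau_h^2+(l+1)\sum_{a>h}\lambda_a^2$ and $\mathbf E\|X_{>r}\|^4$, and both are $O(l^2)$ by the estimates in the proof of Theorem 3. Thus (14) gives

$$L_h\le h\big((1+o(1))\,\tau_h/l+O(1/M)\big),$$

with an absolute constant in the last term. Since $\tau_h/l\le T+kM/l$, inequality (3) follows as before. $\blacksquare$

*Proof of Lemma 5.* Let $\Sigma'=O\Sigma O^T$, with $O$ a uniformly random orthogonal matrix. Then $\Sigma'=\lambda_dI+(\lambda_1-\lambda_d)\Phi$ for a uniformly random projector $\Phi$ of fixed rank. Let $A$ be the $n\times d$ matrix whose rows are independent $N(0,\Sigma')$ vectors. Projecting on $k$ leading eigenvectors of $\Sigma'$ shows that $\mathbf E\|A-A_k\|_F^2\le n\tau_k$.

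Condition on $R$ and on the random bits of the scheme. After a rotation of $\mathbb R^n$, which preserves the distribution of $A$, we may assume that $\Pi$ depends only on the first $l$ rows of $A$. Given $\Sigma'$, the other rows are independent of these. Hence

$$\mathbf E\|A-A\Pi\|_F^2\ge(n-l)\,\mathbf E\operatorname{tr}\big(\Sigma'(I-\Pi)\big).$$

Let $S$ be the sum of the outer products of the first $l$ rows. Given these rows, the density of $\Phi$ with respect to its prior is proportional to $\exp(\kappa\operatorname{tr}\Phi S)$, where $\kappa=(1/\lambda_d-1/\lambda_1)/2>0$. Work in an eigenbasis of $S$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. The posterior is invariant under sign changes of the coordinates, so the posterior mean of $\Phi$ is diagonal.

For $i<j$, exchanging coordinates $i$ and $j$ preserves the prior and lowers the exponent by $\kappa(\mu_i-\mu_j)(\Phi_{ii}-\Phi_{jj})$. Pairing each $\Phi$ with its image shows that $\Phi_{ii}-\Phi_{jj}$ has nonnegative posterior mean. So the posterior mean of $\Sigma'$ is diagonal with nonincreasing entries.

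The expected value of $\operatorname{tr}(\Sigma'(I-\Pi))$ is therefore minimized by projecting on the first $r$ eigenvectors of $S$. By (1) and rotation invariance, this minimum is $\mathcal E$. The ratio of the scheme is thus at least $(1-l/n)\,\mathcal E/\tau_k$, and we let $n\to\infty$. $\blacksquare$
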